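\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\newcommand{\Pp}{\mathbb P}
\newcommand{\hP}{\widehat P}\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\norm}[1]{\lVert#1\rVert}\newcommand{\ind}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\poly}{\operatorname{poly}}
\newcommand{\OPT}{\operatorname{OPT}}\newcommand{\err}{\operatorname{err}}
\title{Agnostic Learning of Affine Halfspaces under Log-Concave Marginals\\by Random Cuts and the Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
We give a short, elementary proof of Zheng's theorem that affine halfspaces can be properly learned to error $C\OPT+\varepsilon$ in polynomial time under every full-dimensional log-concave marginal. The learner has two stages. A chain of $O(\log(1/\varepsilon))$ random cuts leads to a convex cell in which the minority label is common. A Perceptron then runs until its hypothesis is accurate on each cell of the chain and on one band inside each cell. The analysis uses only Pr\'ekopa's theorem and three classical inequalities for log-concave densities on the line. It requires no robust moment estimator, no sum-of-squares certificate, no variance bound of Kannan--Lov\'asz--Simonovits type, and no separate learner for homogeneous halfspaces.
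\end{abstract}

\section{Introduction}
An agnostic learner must compete with the best hypothesis in a class without any assumption on the labels. For halfspaces through the mean of a log-concave marginal, polynomial-time algorithms come within a constant factor of the optimal error \cite{abl17,dktz20}. The same holds for arbitrary thresholds when the marginal is Gaussian \cite{dks18,dktz22}. In the general log-concave case, one class may occupy a small cap whose shape is unknown.

Diakonikolas, Kane, and Ma \cite{dkm26} treat this case with a polylogarithmic loss in polynomial time, and with a constant loss in time quasi-polynomial in the inverse accuracy. Zheng \cite{zheng26} obtains a constant loss in polynomial time with a proper learner. We give a simpler proof of Zheng's result.

Let $D$ be a law of $(X,Y)\in\R^d\times\{-1,1\}$ whose $X$-marginal is $P$. We identify a classifier $h$ with the set on which it predicts $+1$. Its error is $\err_D(h)=\Pp(h(X)\ne Y)$, and $\OPT_D$ is the infimum of this error over affine halfspaces. Admitting the two constant classifiers does not change the infimum, since thresholds may tend to $\pm\infty$.

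\begin{theorem}[Log-concave marginals; Zheng \cite{zheng26}]\label{thm:main}
Suppose that $P$ has a log-concave density on $\R^d$, and let $\varepsilon,\delta\in(0,1/2)$. A randomized algorithm, given $\poly(d,1/\varepsilon)\log(2/\delta)$ independent samples from $D$, performs $\poly(d,1/\varepsilon,\log(2/\delta))$ real-arithmetic operations and outputs a halfspace $\widehat h=\{x:w^Tx\ge b\}$ with $w\ne0$. With probability at least $1-\delta$,
\[
 \err_D(\widehat h)\le C\OPT_D+\varepsilon,
\]
where $C$ is a universal constant.
\end{theorem}

The algorithm is told nothing about $P$, and isotropy is not assumed. The statement therefore contains both Theorem 1.1 and Corollary 1.2 of \cite{zheng26}.

\paragraph{Computational model.}
As in \cite{zheng26}, the permitted operations are arithmetic on real numbers, comparisons, square roots, and matrix decompositions. Our only random choices are fair signs and uniform elements of finite sets.

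\paragraph{Proof overview and related work.}
Let $H$ be a nearly optimal halfspace. Suppose that a hypothesis $h$ errs on a tenth of a convex set in which few labels disagree with $H$. Then the averaged Perceptron update on that set makes progress toward $H$. Suppose instead that $h$ is accurate on a thin band about its own boundary. A geometric series then shows that $h$ is either close to $H$ or nearly constant. The whole difficulty is to exclude the second alternative when positive labels are rare.

For this purpose we construct convex cells $\R^d=K_0\supseteq\dots\supseteq K_r$. Each keeps a constant fraction of the positive examples of its predecessor, and at least a quarter of the labels in $K_r$ are positive. At each cut we keep the side containing a random positive example, which makes the ratio of noise to positive examples a martingale. A hypothesis accurate on $K_r$ has a substantial positive part in $K_{r-1}$. The band argument makes it accurate on $K_{r-1}$, and we continue up to $K_0$.

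Passing to a balanced convex restriction is also the plan of \cite{zheng26}. There the restriction is built from robust cap moments, using Letwin's variance inequality \cite{letwin26} and the sum-of-squares estimator of \cite{ks17}. It is followed by a reduction to homogeneous learning and a planar transfer theorem. We use none of these results. Recursive hyperplane splitting of a log-concave law, guided by a moment discrepancy and limited by a density ratio, is due to \cite{dkm26}, where the cells supply weak hypotheses for boosting. We follow one branch of such a splitting, arrange that every cut has constant advantage, and return along the branch with a single halfspace.

The remaining ingredients are familiar. Our square-root potential is in the spirit of \cite{km99}, and rounding a semidefinite solution with random signs appears in \cite{nrt99}. Localization to a band, with a Cauchy--Schwarz bound on the noise, comes from \cite{abl17}; localized Perceptrons are studied in \cite{yz17,shen21}. Averaged updates go back to \cite{bylander94,bfkv98}, and the convergence argument is Novikoff's \cite{novikoff62}.

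\section{Two consequences of log-concavity}\label{sec:geometry}
The letter $C$ denotes universal constants. We write $P_A$ and $\E_A$ for probability and expectation under $P$ conditioned on $A$. Pr\'ekopa's theorem \cite{prekopa73} says that integrating out some variables of a log-concave function leaves a log-concave function. Thus, if $A$ is convex and $P(A)>0$, every nonconstant affine function has a log-concave density under $P_A$. A real random variable $T$ with log-concave density $\rho$, mean zero, and variance one satisfies \cite[Section 5]{lv07}
\begin{equation}\label{eq:line}
 \sup\rho\le1,\qquad \Pp(T\ge0)\ge1/e,\qquad \E T^4\le C.
\end{equation}

\begin{lemma}[Small values of an affine function]\label{lem:small}
Let $A$ be convex with $P(A)>0$, let $f\ne0$ be affine, and let $0<t\le1/4$. Then
\[
 P_A\bigl(|f|\le t^2(\E_Af^2)^{1/2}\bigr)\le2t.
\]
\end{lemma}
\begin{proof}
Normalize $\E_Af^2=1$. If the standard deviation of $f$ is at least $t$, its density is at most $1/t$ by~\eqref{eq:line}, and the claim follows. Otherwise $|\E_Af|-t^2\ge1-2t^2\ge7/8$, and Chebyshev's inequality gives the bound $(8t/7)^2\le2t$.
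\end{proof}

\begin{lemma}[Agreement on a band]\label{lem:band}
Let $K$ be convex, let $H$ be a halfspace, and let $h=\{f\ge0\}$ with $f$ affine and nonconstant. Let $B=K\cap\{|f|\le b\}$ have mass $\sigma=P(B)>0$. If $P_B(h\triangle H)\le1/9$, then one of the sets
\[
 K\cap h,\qquad K\setminus h,\qquad K\cap(h\triangle H)
\]
has $P$-mass at most $2\sigma/3$.
\end{lemma}
\begin{proof}
Put $B_+=B\cap h$ and $B_-=B\setminus h$. For convex $A\subseteq K$, the function $\varphi(t)=P(A\cap\{t\le f\le t+b\})$ is log-concave by Pr\'ekopa's theorem. If $\varphi(-b)>0$ and $\varphi(0)\le\varphi(-b)/2$, it follows that $\varphi(ib)\le2^{-i}\varphi(0)$ for all integers $i\ge0$. Summing over $i$ gives, whenever $P(A\cap B_-)>0$,
\begin{equation}\label{eq:halving}
 P(A\cap B_+)\le\tfrac12P(A\cap B_-)
 \quad\Longrightarrow\quad
 P(A\cap h)\le2P(A\cap B_+).
\end{equation}
The same holds with the two sides of $h$ exchanged.

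If $P(B_+)\le\sigma/3$, take $A=K$ to get $P(K\cap h)\le2\sigma/3$. The case $P(B_-)\le\sigma/3$ is symmetric. Otherwise take $A=K\setminus H$. It has mass at most $\sigma/9$ in $B_+$ and at least $\sigma/3-\sigma/9$ in $B_-$, so $P((K\cap h)\setminus H)\le2\sigma/9$. Symmetrically, $A=K\cap H$ gives $P((K\cap H)\setminus h)\le2\sigma/9$. The third set then has mass at most $4\sigma/9$.
\end{proof}

\section{Empirical control on cells}\label{sec:sample}
Both stages work with one sample of size $n$, whose empirical law and expectation are $\hP$ and $\hE$. Fix
\[
 \gamma=10^{-12},\quad \Delta=10^{-7},\quad
 J=24\Delta^{-3}\lceil\log_2(1/\varepsilon)\rceil,\quad
 \tau=\varepsilon\Delta^J,\quad \zeta=2^{-14}\gamma\tau^5.
\]
Then $1/\tau$ and $1/\zeta$ are bounded by fixed powers of $1/\varepsilon$. In intersections, halfspaces may be open, closed, empty, or all of $\R^d$. A \emph{cell} is an intersection $A$ of at most $J+2$ halfspaces with $\hP(A)\ge\tau$.

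\begin{lemma}[Uniform approximation]\label{lem:sample}
For a suitable $n=\poly(d,1/\varepsilon)$, the following hold simultaneously with probability at least $9/10$.
\begin{enumerate}
\item[(a)] $|\hP(A)-P(A)|\le\zeta$ for every intersection $A$ of at most $J+4$ halfspaces. In particular, every hyperplane has empirical mass at most $\zeta$.
\item[(b)] $|\hP_A(E)-P_A(E)|\le\gamma$ for every cell $A$ and every intersection $E$ of two halfspaces.
\item[(c)] $\E_Af^2\ge2^{-13}\tau^4\,\E f^2$ and $\hE_Af^2\le(1+\gamma)\E_Af^2$ for every cell $A$ and every affine $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
The assertions are affine invariant, so assume that $P$ is isotropic. Put $\bar x=(x,1)$. By~\eqref{eq:line} and Markov's inequality, with probability at least $19/20$ both $\E\norm{\bar x}^4$ and $\hE\norm{\bar x}^4$ are at most $R=Cd^2$. Intersections of $J+5$ halfspaces have VC dimension $O(dJ\log J)$ \cite{behw89}. By the uniform convergence theorem \cite{vc71}, polynomially many samples estimate all their masses within $\theta=\zeta^2/(8R)$, with probability at least $19/20$.

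Let $A$ be as in (a) and let $\E f^2=1$, so that $|f(x)|\le\norm{\bar x}$. The set $A\cap\{f^2>t\}$ is a disjoint union of two intersections of $J+5$ halfspaces, and its mass under either law is at most $R/t^2$. Hence
\begin{equation}\label{eq:moments}
 \bigl|\hE[f^2\ind_A]-\E[f^2\ind_A]\bigr|
 \le\int_0^\infty\min\{2\theta,R/t^2\}\,dt=\zeta.
\end{equation}
Taking $f=1$ proves (a), which gives (b) with the bound $2\zeta/\tau\le\gamma$. A cell has $P(A)\ge\tau/2$, whereas $P(|f|\le(\tau/8)^2)\le\tau/4$ by Lemma~\ref{lem:small}. Thus $\E_Af^2\ge\frac12(\tau/8)^4$. Together with~\eqref{eq:moments}, this yields
\[
 \hE_Af^2\le\frac{P(A)\E_Af^2+\zeta}{\hP(A)}
 \le\Bigl(1+\frac\zeta\tau+\frac{2^{13}\zeta}{\tau^5}\Bigr)\E_Af^2
 \le(1+\gamma)\E_Af^2.\qedhere
\]
\end{proof}

In Sections~\ref{sec:chain} and~\ref{sec:perceptron} we fix a sample of distinct points satisfying Lemma~\ref{lem:sample}. We also fix a comparator $H=\{f_*\ge0\}$, with $f_*$ nonconstant and $\E f_*^2=1$. Let $S$ be the set of sample points labeled $+1$, and let $N$ be the set of sample points misclassified by $H$. We assume that the algorithm is given a number $\eta$ such that
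\begin{equation}\label{eq:regime}
 p:=\hP(S)\le\tfrac12,\qquad
 \max\{\varepsilon,\hP(N)\}\le\eta\le\gamma\Delta p/16.
\end{equation}
Section~\ref{sec:algorithm} removes this assumption. Put $\alpha=4\eta/p$, so that $\alpha\le\gamma\Delta/4$.

The \emph{whitened feature} of a cell $K$ is $z(x)=(\hE_K\bar x\bar x^T)^{-1/2}\bar x$. The inverse exists because no hyperplane has empirical mass as large as $\tau$. Every affine function has the form $f=w^Tz$, and then $\norm w^2=\hE_Kf^2$.

\section{A chain of random cuts}\label{sec:chain}
While positive labels are rare in a cell, some halfspace distinguishes them from the cell as a whole. We find one by maximizing a truncated second moment. Its summands lie in $[0,1]$, so distant noisy points cannot dominate it.

\begin{lemma}[A cut of constant advantage]\label{lem:cut}
Let $K$ be a cell with
\[
 \tau\le\hP(K\cap S)\le\hP(K)/4,\qquad \hP(K\cap N)\le\gamma\hP(K\cap S),
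\]
and let $\nu$ be the uniform law on $K\cap S$. A polynomial-time procedure finds, with probability at least $\Delta$, a halfspace $G$ satisfying
\begin{equation}\label{eq:cut}
 \hP_K(G)+\Delta\le\nu(G)\le1-\Delta.
\end{equation}
\end{lemma}
\begin{proof}
Write $H=\{T\ge a\}$, where $T$ is affine with mean zero and variance one under $P_K$. By Lemma~\ref{lem:sample}(b) and~\eqref{eq:line},
\[
 P_K(H)\le\tfrac14+2\gamma<\tfrac1e-\tfrac1{10}\le P_K(T\ge\tfrac1{10}),
\]
so $a>1/10$. Thus $f_0=(100+10T)/101$ is at least one on $H$, while $\E_Kf_0^2=100/101$.

Let $z$ be the whitened feature of $K$, and consider the concave function
\[
 F(M)=\E_\nu\min\{z^TMz,1\}-\hE_K[z^TMz]
 \qquad\text{on }\{M\succeq0:\tr M\le1\}.
\]
Write $f_0=w_0^Tz$. Lemma~\ref{lem:sample}(c) gives $\norm{w_0}^2=\hE_Kf_0^2\le100/101+\gamma$. Also $\nu(H)\ge1-\gamma$. Hence $w_0w_0^T$ is feasible and $F(w_0w_0^T)\ge1/101-2\gamma$. In the Frobenius norm, the domain has diameter at most $2$, and $F$ is $2(d+1)/\tau$-Lipschitz because $\nu\le\hP_K/\tau$. The projected subgradient method \cite[Section 3.1]{bubeck15} therefore finds $M$ with $F(M)\ge1/200$ in $O(d^2/\tau^2)$ steps. Each projection is computed from an eigendecomposition.

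Draw a vector $\xi$ of independent fair signs, and set $f=\xi^TM^{1/2}z$ and $L=1200$. Fix $x$ and let $q=z(x)^TMz(x)$. Then $\E_\xi f(x)^2=q$ and $\E_\xi f(x)^4\le3q^2$. With $U=f(x)^2/\max\{q,1\}$ we have $\min\{f(x)^2,L\}\ge U-U^2/L$, and so
\[
 \min\{q,1\}-3/L\le\E_\xi\min\{f(x)^2,L\}\le q.
\]
Average the lower bound under $\nu$ and the upper bound under $\hP_K$ to obtain
\[
 \E_\xi\int_0^L\bigl[\nu(f^2>t)-\hP_K(f^2>t)\bigr]\,dt\ge F(M)-3/L\ge1/400.
\]
Let $\Gamma\in[0,1]$ be the maximum of $\nu(G)-\hP_K(G)$ over the sets $G=\{\pm f>t\}$. The integral is at most $2L\Gamma$. Thus $\E_\xi\Gamma\ge4\Delta$, and $\Gamma\ge3\Delta$ with probability at least $\Delta$.

On this event $f$ is nonconstant, and a maximizing $G$ satisfies~\eqref{eq:cut} unless $\nu(G)>1-\Delta$. In that case raise $t$ to the first value at which $\nu(G)\le1-\Delta$. Hyperplanes have $\nu$-mass at most $\zeta/\tau\le\Delta$, so now $\nu(G)\ge1-2\Delta$, while still $\hP_K(G)\le1-3\Delta$. Again~\eqref{eq:cut} holds. The procedure tests the $O(n)$ distinct threshold cuts of the sample, and returns nothing if none satisfies~\eqref{eq:cut}.
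\end{proof}

\begin{proposition}[Descent to a common positive label]\label{prop:chain}
A polynomial-time procedure finds, with probability at least $1/2$, cells $\R^d=K_0\supseteq\dots\supseteq K_r$ with $r\le J$ and the following properties. Each $K_j$ is an intersection of at most $j$ halfspaces, and the masses $p_j=\hP(K_j\cap S)$ satisfy
\begin{enumerate}
\item[(i)] $p_{j+1}\ge\Delta p_j$ for $j<r$;
\item[(ii)] $p_j<\hP(K_j)/4$ for $j<r$, and $p_r\ge\hP(K_r)/4$;
\item[(iii)] $\hP(K_j\cap N)\le\alpha p_j$ for $j\le r$.
\end{enumerate}
\end{proposition}
\begin{proof}
At step $j$, stop with $r=j$ if $p_j\ge\hP(K_j)/4$. Otherwise declare failure if $j=J$, and run the procedure of Lemma~\ref{lem:cut} on $K_j$ if $j<J$. If it returns nothing, put $K_{j+1}=K_j$. If it returns $G$, let $K_{j+1}$ be whichever of $K_j\cap G$ and $K_j\setminus G$ contains a fresh uniform point of $K_j\cap S$. By~\eqref{eq:cut}, property (i) always holds, so $p_j\ge p\Delta^J\ge\tau$. Property (ii) holds unless failure is declared.

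Freeze the process when it stops. Each side of a cut is kept with probability equal to its share of $p_j$. Consequently $\hP(K_j\cap N)/p_j$ is a nonnegative martingale. Its initial value is at most $\eta/p=\alpha/4$, so by Doob's maximal inequality it ever exceeds $\alpha$ with probability at most $1/4$.

Next consider $V_j=(\hP(K_j)/p_j)^{1/2}\ge1$. A cut with $\beta=\nu(G)$ and $\pi=\hP_{K_j}(G)$ multiplies $V_j$, in expectation, by
\[
 \sqrt{\beta\pi}+\sqrt{(1-\beta)(1-\pi)}
 \le1-\tfrac12(\sqrt\beta-\sqrt\pi)^2\le1-\Delta^2/8.
\]
Let $\mathcal A_j$ be the event that $p_i<\hP(K_i)/4$ and $\hP(K_i\cap N)\le\alpha p_i$ for all $i\le j$. On $\mathcal A_j$, with $j<J$, Lemma~\ref{lem:cut} supplies a cut with conditional probability at least $\Delta$. Since these events decrease, induction gives
\[
 \Pp(\mathcal A_J)\le\E[V_J\ind_{\mathcal A_J}]
 \le(1-\Delta^3/8)^Jp^{-1/2}\le\varepsilon^3\varepsilon^{-1/2}\le1/4.
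\]
If the martingale never exceeds $\alpha$ and $\mathcal A_J$ does not occur, the process stops and (i)--(iii) hold.
\end{proof}

\section{The Perceptron along the chain}\label{sec:perceptron}
Fix a chain as in Proposition~\ref{prop:chain}, and put $\sigma_j=\alpha p_j/\gamma$. By~\eqref{eq:regime}, (i), and (iii),
\begin{equation}\label{eq:scales}
 \tau\le\sigma_j\le\Delta p_j/4,\qquad \hP(K_j\cap N)\le\gamma\sigma_j.
\end{equation}
For an affine function $f$, let $B_j=K_j\cap\{|f|\le b_j\}$, where $b_j\ge0$ is the least number for which $\hP(B_j)\ge\sigma_j$. The \emph{test sets} of $f$ are $K_0,\dots,K_r$ and $B_0,\dots,B_r$. By~\eqref{eq:scales}, each test set $A$ is a cell with $\hP_A(N)\le\gamma$.

Let $z$ be the whitened feature of $\R^d$. Start from $w=0$, and write $f=w^Tz$ and $h=\{f\ge0\}$. As long as $h$ misclassifies more than a tenth of the sample points in some test set $A$ of $f$, let $E\subseteq A$ be the set of these points and update
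\begin{equation}\label{eq:update}
 w\leftarrow w+g,\qquad g=\hE[yz\ind_E].
\end{equation}

\begin{lemma}[Termination]\label{lem:termination}
At most $2\cdot10^{16}\tau^{-6}$ updates are made.
\end{lemma}
\begin{proof}
Consider an update on $A$, and let $s^2=\E_Af_*^2$. Lemma~\ref{lem:sample}(c) gives $s\ge\tau^2/100$ and $\hE_Af_*^2\le2s^2$. Lemma~\ref{lem:small} with $t=1/100$ and Lemma~\ref{lem:sample}(b) give $\hP_A(|f_*|\le10^{-4}s)\le1/20$, whereas $\hP_A(E)>1/10$. Outside $N$ we have $yf_*=|f_*|$. By Cauchy--Schwarz,
\[
 \hE_A[yf_*\ind_E]\ge\hE_A[|f_*|\ind_E]-2\hE_A[|f_*|\ind_N]
 \ge\frac{10^{-4}s}{20}-2\sqrt{2\gamma}\,s\ge10^{-6}s.
\]
Write $f_*=w_*^Tz$, so that $\norm{w_*}^2=\hE f_*^2\le2$. Multiplying the last display by $\hP(A)\ge\tau$ yields $w_*^Tg\ge10^{-8}\tau^3$.

On the other hand, $w^Tg\le0$ because $yf\le0$ on $E$. Also $\norm g\le1$, because $v^Tg\le\hE|v^Tz|\le1$ for every unit $v$. After $k$ updates we therefore have $\norm w^2\le k$ and
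\[
 10^{-8}\tau^3k\le w_*^Tw\le\sqrt{2k}.\qedhere
\]
\end{proof}

\begin{proposition}[Accuracy at termination]\label{prop:accuracy}
The final $f$ is nonconstant, and $P(h\triangle H)\le5\eta/\gamma$.
\end{proposition}
\begin{proof}
Since $h$ passes the test on $K_r$, property (ii) gives
\begin{equation}\label{eq:base}
 \hP(K_r\cap h)\ge p_r-\hP(K_r)/10\ge p_r/2.
\end{equation}
Now let $j<r$ or $j=0$. At least half of the labels in $K_j$ are negative, so the test on $K_j$ gives
\begin{equation}\label{eq:negative}
 \hP(K_j\setminus h)\ge\tfrac25\hP(K_j)>\sigma_j.
\end{equation}
In particular $h$ and its complement are nonempty, and $f$ is nonconstant.

Apply Lemma~\ref{lem:band} to $K_j$ and $B_j$. The test on $B_j$, the bound $\hP_{B_j}(N)\le\gamma$, and Lemma~\ref{lem:sample}(b) give $P_{B_j}(h\triangle H)\le1/10+3\gamma\le1/9$. The hyperplanes $\{f=\pm b_j\}$ each have empirical mass at most $\zeta$, so the minimality of $b_j$ gives $P(B_j)\le\sigma_j+3\zeta$. By Lemma~\ref{lem:sample}(a), one of the three sets in Lemma~\ref{lem:band} then has empirical mass at most $\frac23\sigma_j+4\zeta\le\sigma_j$. The second set is excluded by~\eqref{eq:negative}. Hence
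\begin{equation}\label{eq:step}
 \hP(K_j\cap h)>\sigma_j
 \quad\Longrightarrow\quad
 \hP(K_j\cap(h\triangle H))\le\sigma_j.
\end{equation}

We prove $\hP(K_j\cap h)\ge p_j/2$ by downward induction, starting from~\eqref{eq:base}. If it holds at $j+1$, then
\[
 \hP(K_j\cap h)\ge p_{j+1}/2\ge\Delta p_j/2>\sigma_j.
\]
A positive sample point outside $h$ lies in $N$ or in $h\triangle H$. Thus~\eqref{eq:scales} and~\eqref{eq:step} give $\hP(K_j\cap h)\ge p_j-\gamma\sigma_j-\sigma_j\ge p_j/2$, which completes the induction.

Finally, $\hP(h)\ge p/2>\sigma_0$, so~\eqref{eq:step} at $j=0$ yields $\hP(h\triangle H)\le\sigma_0=4\eta/\gamma$. Passing from $\hP$ to $P$ adds at most $2\zeta\le\eta$.
\end{proof}

\section{The learning algorithm}\label{sec:algorithm}
It remains to guess $\eta$, to treat the case in which the noise is comparable to the minority class, and to amplify the confidence. One \emph{run} consists of the following steps.
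\begin{enumerate}
\item Draw $n$ samples, with $n$ as in Lemma~\ref{lem:sample}. If more than half are positive, exchange the two labels, and reverse the orientation of all candidates at the end.
\item Record as a candidate a halfspace $h_0=\{x:x_1\ge b\}$ that contains no sample point.
\item For each $\eta\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $\eta\le\gamma\Delta p/16$, build a chain by Proposition~\ref{prop:chain}, run the Perceptron~\eqref{eq:update}, and record its output. Abandon this value of $\eta$ if a whitening matrix is singular, the chain construction declares failure, the number of updates exceeds the bound in Lemma~\ref{lem:termination}, or the output is constant.
\end{enumerate}
On every sample, a run takes $\poly(d,1/\varepsilon)$ operations and records $O(\log(1/\varepsilon))$ nonconstant halfspaces.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a nonconstant halfspace $H$ with $\err_D(H)\le\OPT_D+\varepsilon$. Almost surely the sample points are distinct and avoid its boundary. If the labels are exchanged, reverse the orientation of $H$; this leaves $N$ unchanged. By Markov's inequality, with probability at least $4/5$ the sample satisfies both Lemma~\ref{lem:sample} and $\hP(N)\le10(\OPT_D+\varepsilon)$. Fix such a sample. Let $\eta$ be the least number $2^i\varepsilon$, $i\ge0$, that is at least $\hP(N)$. Then $\eta\le20(\OPT_D+\varepsilon)$.

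If $\eta>\gamma\Delta p/16$, Lemma~\ref{lem:sample}(a) gives
\[
 P(h_0\triangle H)\le P(h_0)+P(H)\le p+\eta+2\zeta\le C\eta.
\]
Otherwise~\eqref{eq:regime} holds. By Proposition~\ref{prop:chain}, Lemma~\ref{lem:termination}, and Proposition~\ref{prop:accuracy}, with probability at least $1/2$ the third step records a halfspace $h$ with $P(h\triangle H)\le C\eta$. Since $\err_D(h)\le\err_D(H)+P(h\triangle H)$, a run records a candidate of error at most $C(\OPT_D+\varepsilon)$ with probability at least $2/5$.

Perform $O(\log(2/\delta))$ independent runs, so that some run succeeds with probability at least $1-\delta/2$. Let $m$ be the total number of candidates. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(2m/\delta))$ fresh samples estimate all their errors within $\varepsilon$, with probability at least $1-\delta/2$. Output the candidate with the least estimate. Its error is at most $C(\OPT_D+\varepsilon)+2\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/(C+2)$ proves the theorem, with the stated sample and operation counts.
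\end{proof}

\section{Discussion}
The proof never compares the normal of a hypothesis with that of the comparator through an angle, and it never estimates the shape of the minority cap. Implication~\eqref{eq:halving} carries all the information from a band to the surrounding cell. Passing from $K_{j+1}$ to $K_j$ loses a constant factor in the fraction of positive examples known to be covered, but~\eqref{eq:step} recovers this loss at once. This is why the approximation factor does not depend on the length of the chain.

The simplification has a quantitative cost. The cells may have mass as small as $\varepsilon\Delta^J$, so the exponent of $1/\varepsilon$ is a very large absolute constant. The exponents in \cite{zheng26} are not specified, but we expect them to be much smaller. It would be interesting to know whether an equally elementary argument can achieve a small exponent.

\end{document}
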